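# Stable Islands and Level Doublets of the Stadium Billiard in a Classically Weak Magnetic Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far in magnetic field the random-matrix description of the stadium billiard can be continued. We prove that it fails in every fixed range of cyclotron radii, however large these are. For every stadium and almost every cyclotron radius, the classical motion has infinitely many stable islands. It is therefore not ergodic, and the swept area spreads ballistically. For the Dirichlet problem we take the semiclassical limit with the cyclotron radius in any fixed interval. A positive fraction of the levels in each parity class then lie closer to a neighbour than any power of Planck's constant. This fraction depends on the interval and is not estimated. The results concern the full stadium. They do not affect the orthogonal–unitary crossover itself, where the cyclotron radius diverges.

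PACS numbers: 05.45.+b, 03.65.Sq, 72.20.My

## 1 Introduction

The Bunimovich stadium [1] in a perpendicular field is a standard model of a chaotic microstructure. Pluhař, Weidenmüller, Zuk and Lewenkopf [2] calculated its average magnetoconductance by replacing its Hamiltonian with the Pandey–Mehta ensemble [3]. Near the $n$-th level, the parameter of that ensemble is related to the flux $\phi$ by

$$t\propto\kappa\,(\phi/\phi_0)^2\,n^{1/2},\tag{1.1}$$

where $\kappa$ is the diffusion constant of the area swept by a classical trajectory.

The replacement presupposes chaotic motion, diffusion of the area, and random-matrix level statistics. It is noted in Ref. [2] that a strong field eventually makes the motion regular. One would nevertheless expect all three properties to survive as long as the cyclotron radius $R$ is much larger than the cavity. This would extend the theory from the crossover region $\phi/\phi_0\sim n^{-1/4}$ up to a small constant times $n^{1/2}$.

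In this work we show that no such extension exists, whatever the constant. For the full stadium, with straight sides of any length $L>0$, we prove the following.

(i) For almost every $R$ there are infinitely many stable islands, and the variance of the swept area grows quadratically in time.

(ii) In the semiclassical limit, with $R$ in any fixed interval, the spacing distribution within each parity class has an atom at zero.

The mechanism is simple. The field presses a grazing trajectory against the straight wall, so that it can skip around the entire boundary. With caps of unit radius, an orbit of small height $d$ makes about $j=L/\sqrt{8Rd}$ reflections on a straight side and about $q=\pi\sqrt{(R+1)/(8Rd)}$ on a cap. The ratio of these numbers,

$$\omega=\frac{\pi}{L}\sqrt{R+1},\tag{1.2}$$

does not depend on $d$. Suitable rational approximations to $\omega$ give stable orbits. These come in pairs exchanged by an antiunitary symmetry, and the pairs produce the doublets.

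Magnetic billiards were introduced by Robnik and Berry [4]. The closest rigorous result we know is due to Berglund and Kunz [5]: a convex table with $C^6$ boundary has invariant curves near the wall and is not ergodic. This does not cover the stadium, whose curvature jumps. At zero field such jumps destroy the curves near the wall [6], and other non-smooth tables remain hyperbolic in a field [7].

Field-free ovals made of four circular arcs are close analogues of our problem. They have been studied numerically and through their short orbits [8], and ergodicity has been conjectured for some ovals near skewed stadia [9]. Our orbits are in the spirit of Hénon and Wisdom [10], who found that successive curvature jumps can cancel.

The idea that symmetry-related regions bounded by invariant tori give nearly degenerate levels is due to Shnirelman [11]. Our quantum argument adapts the normal-form and transfer-operator methods of Refs. [11–13]. What is new is that such regions occur in the stadium itself, at almost every field.

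Section 2 defines the model. Section 3 constructs the islands, and Section 4 sets up the transfer operator. The results are stated and proved in Section 5 and discussed in Section 6. Section 7 concludes. Two appendices contain technical steps.

## 2 The Model

The stadium $\Omega$ consists of the points at distance less than $1$ from the segment $[-L/2,L/2]\times\{0\}$. We call the four points where a side meets a cap the *junctions*.

A classical electron moves at unit speed, anticlockwise on circles of radius $R$, and is reflected specularly at the wall. Phase-space averages $\langle\cdots\rangle$ are uniform in position and direction. The swept area is

$$\mathcal S(\tau)=\frac12\int_0^\tau\mathbf r\times\dot{\mathbf r}\,d\tau',\qquad\langle\mathcal S(\tau)\rangle=0 .\tag{2.1}$$

The quantum Hamiltonian, with Dirichlet boundary conditions, is

$$H_B=(-i\nabla+\mathbf A)^2,\qquad\mathbf A=\tfrac12B\,(-y,x).\tag{2.2}$$

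A level $E$ has cyclotron radius $R=\sqrt E/B$. The semiclassical limit at fixed $R$ is $B\to\infty$. By Weyl's formula it corresponds to

$$\phi/\phi_0\simeq R^{-1}\sqrt{|\Omega|\,n/\pi}.\tag{2.3}$$

The diamagnetic inequality bounds the number of levels below $E$ by $e\,\mathrm{Tr}\,e^{-H_B/E}\le e|\Omega|E/4\pi$. A bounded range of $R$ thus contains $O(B^2)$ levels.

The operator $H_B$ commutes with the inversion $\mathcal I$ and with an antiunitary operator $\Theta$:

$$\mathcal I\psi(\mathbf r)=\psi(-\mathbf r),\qquad\Theta\psi(x,y)=\overline{\psi(-x,y)} .\tag{2.4}$$

Classically, $\Theta$ maps a trajectory to its mirror image run backwards. Random-matrix theory therefore predicts GOE statistics within each parity class $\mathcal I=\pm1$ [14].

## 3 Guiding-Centre Map

### 3.1 The Half Turn

We describe each circle by its centre $\mathbf c$, as in Ref. [15]. Let $\mathbf c$ lie at a distance slightly less than $R+1$ from the central segment. On the nearby part of the wall, $|\mathbf r-\mathbf c|^2$ is a strictly convex function of arclength. The circle therefore meets $\overline\Omega$ in a single short arc, which we call a *flight*, and it crosses the wall transversally at both ends.

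A reflection replaces $\mathbf c$ by its mirror image in the normal to the wall. On the upper side, a centre at height $y$ is translated to the right by $2s(y)$. On a cap, a centre at distance $r$ from the centre of the cap is rotated clockwise by $2\beta(r)$. Here

$$s(y)^2=R^2-(y-1)^2,\qquad 4r\sin^2\tfrac12\beta(r)=R^2-(r-1)^2 .\tag{3.1}$$

Consider a flight that passes the upper left junction. Let $(x,y)$ be its centre, measured from the centre of the left cap. We follow the orbit through $j$ reflections on the upper side and $q$ on the right cap, and then apply the inversion. The resulting map is $T=T_2\circ T_1$, where

$$\begin{aligned}T_1&:\ (x,y)\mapsto(x+\sigma(y),\,y),&\sigma(y)&=2j\,s(y)-L,\\T_2&:\ \text{clockwise rotation about the origin by }\alpha(r),&\alpha(r)&=2q\,\beta(r)-\pi .\end{aligned}\tag{3.2}$$

Both factors preserve area.

A flight passes a junction precisely when the junction lies inside its circle. Hence Eq. (3.2) describes the true motion whenever the three centres $z$, $T_1z$ and $Tz$ are near $(0,R+1)$ and satisfy

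$$x^2+(y-1)^2<R^2 .\tag{3.3}$$

### 3.2 Resonant Orbits

Put $s_j=L/2j$ and $\beta_q=\pi/2q$. The map $T_1$ fixes the line $y=y_j$ pointwise, and $T_2$ fixes the circle $r=r_q$ pointwise, where

$$y_j=1+\sqrt{R^2-s_j^2},\qquad r_q=\cos\beta_q+\sqrt{R^2-\sin^2\beta_q}.\tag{3.4}$$

If $\delta^2=r_q^2-y_j^2$ is positive, the line and the circle meet in two fixed points $(\pm\delta,y_j)$ of $T$.

Differentiating Eq. (3.1) gives $\sigma'(y_j)=-2a_1$ and $r_q\alpha'(r_q)=-2a_2$, with

$$a_1=\frac{j\,(y_j-1)}{s_j},\qquad a_2=\frac{q\,(r_q-\cos\beta_q)}{\sin\beta_q}.\tag{3.5}$$

At either fixed point, $DT$ is a product of two shears whose directions make an angle with sine $\delta/r_q$. Therefore

$$\mathrm{tr}\,DT=2-4a_1a_2\,\delta^2/r_q^2 .\tag{3.6}$$

The orbits are elliptic when the line is nearly tangent to the circle. For example, $L=2$, $R=9$, $j=1$, $q=5$ gives $\delta\approx0.171$ and $\mathrm{tr}\,DT\approx0.45$. This is an elliptic orbit with twelve reflections.

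### 3.3 Invariant Curves

For large $j$, the distance from tangency is measured by

$$Z=q^2-\omega^2j^2+\frac{\pi^2(R+6)}{48R}.\tag{3.7}$$

Let $R$ range over a compact subset of $(0,\infty)$, let $|Z|\le1$, and put $\varepsilon=j^2\delta$. We show in Appendix A that

$$\varepsilon^2=\frac{L^4}{4\pi^2R}\,Z+O(j^{-2}).\tag{3.8}$$

When this is positive we introduce coordinates $X,U$ by

$$x=\delta X,\qquad y=y_j+\frac{\delta^2}{2y_j}\,U .\tag{3.9}$$

On any bounded complex domain of $(X,U)$, Appendix A gives

$$T(X,U)=(X,U)+\varepsilon\,(-\partial_UK,\ \partial_XK)+O(\varepsilon^2+\varepsilon j^{-2}),\tag{3.10}$$

where

$$K=\tfrac12k_1U^2+\tfrac12k_2\,(U+X^2-1)^2,\qquad k_1=\frac{2R}{L(R+1)},\quad k_2=\frac{2\pi R}{L^2}.\tag{3.11}$$

Each of $T_1$ and $T_2$ moves $(X,U)$ by $O(\varepsilon)$. For bounded real $(X,U)$, both $x^2$ and $y-y_j$ are $O(j^{-4})$, whereas $R^2-(y_j-1)^2=L^2/4j^2$. Condition (3.3) therefore holds for large $j$.

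The area-preserving substitution $V=U+k_2(X^2-1)/(k_1+k_2)$ turns $K$ into a double well,

$$K=\tfrac12(k_1+k_2)V^2+\frac{k_1k_2}{2(k_1+k_2)}\,(X^2-1)^2 .\tag{3.12}$$

We use Moser's small-twist theorem (Ref. [16], §32) in the following form. Let

$$(\theta,\nu)\mapsto(\theta+\varepsilon\nu+f,\ \nu+g),\qquad0<\varepsilon\le1,$$

be real analytic on a fixed complex neighbourhood of an annulus. Suppose every closed curve around the annulus meets its image. If $(|f|+|g|)/\varepsilon$ is below a threshold independent of $\varepsilon$, there is an analytic invariant curve around the annulus on which the map is conjugate to a Diophantine rotation. The conjugating parametrization is close to that of a circle on a fixed complex strip. The Diophantine constants are uniform while $\varepsilon$ stays away from zero.

**Lemma 1.** *For each $R_*>0$ there are $z_*>0$, an integer $j_*$ and a neighbourhood of $R_*$ with the following property. If $R$ is in that neighbourhood, $j\ge j_*$ and $z_*<Z<2z_*$, then $T$ has an invariant closed disc $D$ bounded by a curve as in Moser's theorem. The disc contains a fixed neighbourhood of $(X,U)=(1,0)$. Both $D$ and $T_1D$ lie in $X>0$.*

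*Proof.* Take $K$ at $R=R_*$. The frequency $\nu$ of the orbits in the well $X>0$ is analytic in the energy and tends to zero at the separatrix. It is thus not constant. Choose a closed annulus of such orbits on which $\nu$ is a coordinate, and let $\theta$ be the angle variable.

By Eq. (3.10), $T$ has the form required by Moser's theorem, with

$$(|f|+|g|)/\varepsilon=O(\varepsilon+j^{-2}+|R-R_*|).$$

The intersection property follows from the preservation of enclosed area. By Eq. (3.8), $\varepsilon$ is positive and as small as we wish if we first take $z_*$ small and then $j_*$ large. The theorem gives an invariant curve, and the disc inside it is invariant as well. The annulus is at a positive distance from $X=0$, and $T_1$ moves points by $O(\varepsilon)$. This gives the last assertion. ∎

The trajectories through $D$ fill a compact invariant tube $\mathcal T$ with non-empty interior in the energy shell. We call it an *island*. It is invariant under inversion.

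The flights of $\mathcal T$ that pass the upper left junction have centres in $D$. Those that pass the upper right junction have centres in $T_1D$. The mirror images of the latter pass the upper left junction with $X<0$. Consequently

$$\mathcal T\cap\Theta\mathcal T=\emptyset .\tag{3.13}$$

## 4 Transfer-Operator Formalism

Fix a parity $\pm$, a pair $(j,q)$ with $j$ large, and a short compact interval $J$ of radii to which Lemma 1 applies. Put

$$h=1/B,\qquad P=h^2H_B .$$

A level with cyclotron radius $R$ is then the eigenvalue $R^2$ of $P$.

We use the calculus of semiclassical pseudodifferential and Fourier integral operators [17]. Under transversal composition their canonical relations compose and their principal symbols multiply. Elliptic operators have microlocal inverses.

*Negligible* means $O(h^m)$ for every $m$, together with all derivatives. A polynomially bounded function is *localized* in a compact subset of phase space if every pseudodifferential cutoff equal to one near that set changes it negligibly. All estimates are uniform for $R\in J$.

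### 4.1 Waves along the Island

In a half turn, the orbits of $\mathcal T$ meet the wall in successive arcs $\Gamma_0,\dots,\Gamma_p$, where $p=j+q$ and $\Gamma_p=-\Gamma_0$. Each reflection point varies by $O(j^{-2})$ over the island. Its distance from the other reflection points and from the junctions is at least of order $1/j$. For short $J$, the arcs can therefore be chosen disjoint and free of junctions.

Position and tangential canonical momentum at the $i$-th reflection fill a disc $D_i\subset T^*\Gamma_i$. We also fix a compact neighbourhood $D'$ of the fixed point that lies well inside $D_0$ for all $R\in J$.

Let $P_0$ be the operator $P$ on the whole plane. Its symbol is quadratic, and its classical flow runs round each circle in time $\pi$. Choose $\chi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. Let $b_i$ be a phase-space cutoff that selects the points of $\mathcal T$ leaving $\Gamma_i$. For $f$ localized near $D_i$, consider

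$$\int\chi(\tau)\,e^{-i\tau(P_0-R^2)/h}\,\mathrm{Op}(b_i)\,(f\delta_{\Gamma_i})\,d\tau .\tag{4.1}$$

This function is localized on arcs of the circles leaving $\Gamma_i$. Applying $P_0-R^2$ replaces $\chi$ by $-ih\chi'$. On the support of $\chi'$ these circles are outside $\overline\Omega$, so the result is negligible in $\overline\Omega$.

The circles cross the wall only at $\Gamma_i$ and $\Gamma_{i+1}$, and do so transversally. The restriction of (4.1) to $\Gamma_i$ is therefore an elliptic pseudodifferential operator applied to $f$. Its restriction to $\Gamma_{i+1}$ is an elliptic Fourier integral operator, associated with the flight, applied to $f$.

Composing (4.1) with the inverse of the first of these operators gives an operator $K_i$. Up to negligible terms,

$$(P-R^2)K_if=0\ \text{ in }\overline\Omega,\qquad K_if|_{\Gamma_i}=f,\qquad K_if|_{\Gamma_{i+1}}=-\mathcal M_if,\tag{4.2}$$

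and $K_if$ vanishes near the rest of the wall. The last relation defines $\mathcal M_i$. We set

$$\mathcal M=\pm\mathcal I\,\mathcal M_{p-1}\cdots\mathcal M_0,\qquad u_f=(1\pm\mathcal I)\sum_{i=0}^{p-1}K_i\,\mathcal M_{i-1}\cdots\mathcal M_0f .\tag{4.3}$$

The transfer operator $\mathcal M$ is an elliptic Fourier integral operator of order zero. It quantizes $T$, written in the coordinates of $T^*\Gamma_0$.

For a unit vector $f$ localized in $D_0$, the wave $u_f$ has three properties, up to negligible terms.

(a) It has parity $\pm$ and solves $(P-R^2)u_f=0$ in $\overline\Omega$.

(b) Its boundary value is $f-\mathcal Mf$ on $\Gamma_0$, is fixed by parity on $-\Gamma_0$, and is zero elsewhere.

(c) For a suitable uniformly bounded operator $Q'$, we have $\|Q'u_f\|\ge c\,h^{1/2}$ and $Q'\Theta u_f=0$.

Properties (a) and (b) follow from Eq. (4.2). For (c), take an interior pseudodifferential cutoff $Q'$ equal to one near a cross-section of the flights from $\Gamma_0$ to $\Gamma_1$. By Eq. (3.13) it can be chosen to vanish near $\Theta\mathcal T$, and also near the other flights of $\mathcal T$. The restriction of $K_0f$ to the cross-section is an elliptic Fourier integral operator applied to $f$, so its norm is bounded below. Restricting a localized function to a curve costs at most a factor $O(h^{-1/2})$. This proves (c).

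### 4.2 Confinement

A single invariant curve confines waves to all orders in $h$.

**Lemma 2.** *For every $N$ there is a finite-dimensional subspace $\mathcal E\subset L^2(\Gamma_0)$, depending on $h$ and $R\in J$, such that:*

*(i) its unit vectors are localized in $D_0$;*

*(ii) every function localized in $D'$ is at negligible distance from $\mathcal E$;*

*(iii) $\mathrm{dist}(\mathcal Mf,\mathcal E)=O(h^N)\,\|f\|$ for $f\in\mathcal E$.*

The proof is given in Appendix B. It needs no information about the motion inside the disc.

## 5 Exact Results

### 5.1 Classical Motion

**Theorem 1.** *Let $L>0$. For almost every $R>0$, the magnetic stadium has infinitely many disjoint islands. For every $R$ in an open dense set of full measure, the flow is not ergodic and there is $c(R,L)>0$ such that*

$$\langle\mathcal S(\tau)^2\rangle\ge c(R,L)\,\tau^2\qquad\text{for all }\tau>0 .\tag{5.1}$$

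*Proof.* For almost every $\omega$, both the even-numbered and the odd-numbered partial quotients of its continued fraction are unbounded, because the Gauss map is mixing [18]. By Eq. (1.2), this holds for almost every $R_*$. Fix such a value.

A convergent $q/j$ followed by the partial quotient $a$ satisfies $0<j\,|q-\omega j|<1/a$, and the sign of $q-\omega j$ alternates. The form $q^2-\omega^2j^2$ therefore takes arbitrarily small non-zero values $\eta$ of both signs.

Replacing $(j,q)$ by $(mj,mq)$ gives the values $m^2\eta$. In a bounded interval these are spaced by $O(\sqrt{|\eta|})$. Hence the form takes values in every open interval, with $j$ arbitrarily large.

In particular, $z_*<Z<2z_*$ for infinitely many pairs. Lemma 1 gives an island for each pair. Different pairs give different reflection sequences, so the islands are disjoint. The hypotheses of Lemma 1 are open in $R$, which yields the open set of full measure.

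On an island with large $j$, the electron stays near the wall and moves almost parallel to it, always clockwise. The outward normal satisfies $\mathbf r\cdot\mathbf n\ge1$, so $\mathbf r\times\dot{\mathbf r}\le-\frac12$ on the island. The island has positive measure, and $|\mathcal S(\tau)|\ge\tau/4$ on it. This proves Eq. (5.1). Since $\mathbf r\times\dot{\mathbf r}$ has zero phase-space average, it also excludes ergodicity. ∎

### 5.2 Level Statistics

**Theorem 2.** *Let $L>0$ and $0<R_1<R_2$, and fix a parity class. There is $c>0$ such that the following holds for every $N$ and all $B\ge B_0(N)$. At least $cB^2$ eigenvalues of $H_B$ in that class lie in $[B^2R_1^2,\,B^2R_2^2]$ and are within $B^{-N}$ of another eigenvalue of the same class. Eigenvalues are counted with multiplicity.*

The interval has length of order $B^2$ and contains $O(B^2)$ levels. Every limiting spacing distribution therefore has an atom at zero. No such atom occurs in the GOE, the GUE, the Pandey–Mehta ensemble, or a finite superposition of independent copies of these.

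*Proof.* By the proof of Theorem 1 we can choose the interval $J$ of Section 4 inside $(R_1,R_2)$. Below, $C$ denotes exponents that do not depend on $N$.

Let $\psi$ be a normalized eigenfunction of the given parity with $P\psi=R^2\psi$, and put $v=h\,\partial_n\psi$. For $R\in J$, elliptic regularity on a convex domain gives $\|v\|=O(h^{-C})$. For smooth $w$, Green's formula reads

$$\big\langle(P-R^2)w,\psi\big\rangle_\Omega=h\,\langle w,v\rangle_{\partial\Omega}.\tag{5.2}$$

*Step 1: many eigenfunctions visit the island.* Take the periodic orbit for the midpoint of $J$, and an interior point of the flight that arrives at $\Gamma_0$. Let $Q$ be a pseudodifferential cutoff to a small neighbourhood of this phase point. Choose it so small that every phase point in its support has radius in the interior of $J$ and next meets the wall in $D'$. We may also take its kernel to be supported in $\mathcal O\times\mathcal O$, with $\mathcal O\Subset\Omega$ disjoint from $-\mathcal O$.

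Summing over an eigenbasis of the parity class gives

$$\sum_\psi\|Q\psi\|^2=\tfrac12\|Q\|_{\rm HS}^2\ge c_1h^{-2}.\tag{5.3}$$

For $R\notin J$, ellipticity of $P-R^2$ on the support of $Q$ gives $\|Q\psi\|=O\big(h^m(1+R)^{-m}\big)$ for every $m$. These terms are negligible in total. The remaining $O(h^{-2})$ terms are bounded. Hence at least $ch^{-2}$ eigenfunctions have $R\in J$ and $\|Q\psi\|\ge c_2>0$. The constant $c$ does not involve $N$. Let $\psi$ be any one of them.

*Step 2: its boundary value overlaps $\mathcal E$.* Define

$$w=\frac ih\int_0^\infty\chi(\tau)\,e^{-i\tau(P_0-R^2)/h}\,Q^*Q\psi\,d\tau .$$

Up to negligible terms, $(P-R^2)w=Q^*Q\psi$ in $\overline\Omega$. The boundary value of $w$ is localized in $D'$ and has norm $O(h^{-C})$. The left side of Eq. (5.2) is $\|Q\psi\|^2\ge c_2^2$, up to a negligible term.

Let $\Pi$ be the orthogonal projector onto $\mathcal E$. By Lemma 2(ii) we may replace $w|_{\Gamma_0}$ by its projection. It follows that

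$$\|\Pi v\|\ge h^{C}.\tag{5.4}$$

*Step 3: a wave confined to one island.* Insert $w=u_f$ into Eq. (5.2). By (a), (b) and Lemma 2(i), the product $\langle f-\mathcal Mf,v\rangle_{\Gamma_0}$ is negligible for every unit vector $f\in\mathcal E$.

Let $Y=\Pi(1-\mathcal M)|_{\mathcal E}$. Lemma 2(iii) then gives $\|Y^*\Pi v\|=O(h^{N-C})$. Since $Y$ is a square matrix, $Y$ and $Y^*$ have the same singular values. By Eq. (5.4) and Lemma 2(iii), there is a unit vector $f\in\mathcal E$ with

$$\|f-\mathcal Mf\|=O(h^{N-C}).$$

By (b), the boundary value of $u_f$ is of this order. It is localized, so each derivative costs only a factor $1/h$. Subtracting an extension of it gives a function $u$ of the given parity that obeys the Dirichlet condition and satisfies

$$\|u-u_f\|+\|(P-R^2)u\|=O(h^{N-C}).\tag{5.5}$$

*Step 4: the level has a partner.* Suppose that $R^2$ is simple in its class and that no other eigenvalue of $P$ in the class lies within $h^{N/2}$ of it. By Eq. (5.5),

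$$u=\lambda\psi+O(h^{N/2-C})$$

for some number $\lambda$. By simplicity, $\Theta\psi$ equals $\psi$ up to a phase. Hence

$$\|Q'\Theta u_f\|=\|Q'u_f\|+O(h^{N/2-C}).$$

For large $N$ and small $h$ this contradicts (c). The level of $H_B$ therefore has a partner within $h^{N/2-2}$. Since $N$ is arbitrary, the theorem follows. ∎

## 6 Discussion

Theorem 1 shows that the constant $\kappa$ in Eq. (1.1) has to be computed from field-free trajectories. On the true trajectories it is infinite for almost every non-zero field.

Theorem 2 and Eq. (2.3) show that random-matrix statistics can become exact for the stadium only if $\phi/\phi_0=o(n^{1/2})$. Even within that range no rate of convergence holds uniformly. Indeed, let $\eta(B)>0$ tend to zero as slowly as we please. Apply Theorem 2 with $R_1=m$, $R_2=2m$ and $N=m$, and let $m$ grow sufficiently slowly with $B$. The cyclotron radius then diverges, so the classical limit is the ergodic field-free stadium. Yet the fraction of levels in doublets exceeds $\eta(B)$.

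The effect differs from that of the bouncing-ball orbits mentioned in Ref. [2]. At zero field, almost every stadium has exceptional eigenfunctions [19], but quantum ergodicity restricts them to a vanishing fraction of the spectrum [20]. The doublets form a positive fraction and change the limiting statistics.

Our results have three limitations.

First, the islands are small, with dimensions of order $j^{-2}$ by $j^{-4}$ in the plane of centres. We have not estimated the constants, and we do not claim that the doublets are visible in devices with a few thousand electrons. The line shape of Ref. [2] concerns $t=O(1)$, where $R\sim n^{3/4}$, and is not contradicted.

Second, we have used the symmetry of the full stadium. Inversion reduces the resonance to a single Diophantine condition, and $\Theta$ supplies the partner island. The quarter stadium used for the numerical spectra in Ref. [2] is not covered.

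Third, Theorem 1 leaves a closed null set of radii undecided. We do not know whether the flow is ergodic for any of them.

## 7 Conclusions

In a uniform field, the skipping orbits of the stadium are governed by the product of a linear shear and a circular twist. Near a tangency of their fixed curves this product reduces to a double well, and continued fractions supply such near-tangencies for almost every field. The two wells destroy ergodicity. In every fixed range of cyclotron radii they also remove level repulsion for a positive fraction of the semiclassical spectrum. The random-matrix description of the full stadium therefore cannot be made exact at any classically finite field.

## Appendix A

We derive Eqs. (3.8) and (3.10). The bound $|Z|\le1$ implies $q=\omega j+O(1/j)$. Expanding Eq. (3.4) gives

$$r_q-y_j=\frac{s_j^2-(R+1)\beta_q^2}{2R}+\beta_q^4\Big(\frac1{24}+\frac1{6R}-\frac1{8R^3}\Big)+\frac{s_j^4}{8R^3}+O(j^{-6}).\tag{A.1}$$

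The numerator of the first term is

$$s_j^2-(R+1)\beta_q^2=\frac{L^2(q^2-\omega^2j^2)}{4j^2q^2}=O(j^{-4}).$$

We may therefore put $s_j^4=(R+1)^2\beta_q^4$. The quartic terms then sum to $\beta_q^4(R+1)(R+6)/24R^2$. Multiplying by $j^4(r_q+y_j)$, with $r_q+y_j=2(R+1)+O(j^{-2})$, gives Eq. (3.8).

By Eq. (3.1), $\sigma$ and $\alpha$ are holomorphic and bounded in discs of radius $c/j^2$ about $y_j$ and $r_q$. Cauchy's estimate yields

$$\begin{aligned}\sigma(y)&=-2a_1(y-y_j)+O(j^4|y-y_j|^2),\\\alpha(r)&=-2a_2(r-r_q)/r_q+O(j^4|r-r_q|^2).\end{aligned}\tag{A.2}$$

From Eq. (3.5) we have $a_i=(R+1)k_i\,j^2+O(1)$ for $i=1,2$. In the coordinates (3.9),

$$W\equiv\frac{r^2-r_q^2}{\delta^2}=U+X^2-1+\frac{\delta^2U^2}{4y_j^2}.\tag{A.3}$$

We now work up to errors $O(\varepsilon^2+\varepsilon j^{-2})$. The shear $T_1$ fixes $U$ and changes $X$ by $\sigma/\delta=-\varepsilon k_1U$. The rotation $T_2$ changes $X$ by $y_j\alpha/\delta=-\varepsilon k_2W$. Since $T_2$ preserves $W$, it changes $U$ by $2\varepsilon k_2XW$. The sum of these increments is Eq. (3.10).

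## Appendix B

We prove Lemma 2. The invariant curves for $R\in J$ have uniform analytic bounds and uniform Diophantine constants, so every step is uniform in $R$. Let $\ell$ be a large integer.

### Classical Normal Form

Choose canonical coordinates $(x,\xi)$ near $D_0$, with action $I=(x^2+\xi^2)/2$ and angle $\theta$, such that $D_0=\{I\le I_0\}$ and $T$ acts on the boundary as $\theta\mapsto\theta+\gamma$. To obtain them, extend the parametrization of the curve to a diffeomorphism of the disc and correct the area form by Moser's deformation argument. Write $\rho=I-I_0$.

Because $\gamma$ is Diophantine, the equation

$$w(\theta+\gamma)-w(\theta)=g(\theta)-\bar g\tag{B.1}$$

has a smooth solution for every smooth $g$ with mean $\bar g$.

Expand the generating function of $T$ in powers of $\rho$. For $k=2,\dots,\ell$, conjugate by the time-one flow of a Hamiltonian $\rho^kw_k(\theta)$, cut off away from the circle. By Eq. (B.1), $w_k$ can be chosen to replace the coefficient of order $k$ by its mean. This gives the Birkhoff form

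$$T(I,\theta)=\big(I,\ \theta+F'(I)\big)+O(\rho^\ell).\tag{B.2}$$

The coordinate change is defined near a disc. It therefore extends to a Hamiltonian diffeomorphism of the plane and is quantized by a unitary Fourier integral operator. We conjugate $\mathcal M$ by this operator.

### Quantum Normal Form

Let $\hat I$ be the harmonic oscillator, with eigenvectors $|n\rangle$ and eigenvalues $I_n=h(n+\frac12)$. The operator $\mathcal M'=e^{iF(\hat I)/h}\mathcal M$ quantizes a map $T'=\mathrm{id}+O(\rho^\ell)$ that preserves $D_0$.

Near the circle $\rho=0$, the map $T'$ has a generating function $x\xi+\varphi(x,\xi)$ with $\varphi=O(\rho^{\ell+1})$. There, up to a constant phase,

$$\mathcal M'=\mathrm{Op}\big(e^{i\varphi/h}m\big),\qquad m\sim m_0+hm_1+\cdots,\tag{B.3}$$

in the standard quantization. The principal symbol of $\mathcal M'$ is a nowhere vanishing section of a flat line bundle over the whole disc. Hence $m_0$ has winding number zero, and $\log m_0$ is single-valued.

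Conjugating $\mathcal M$ by $\mathrm{Op}(e^{h^kw})$ multiplies $m$ by $\exp[h^k(w-w\circ T)]$, up to $O(h^{k+1})$. Expand in $\rho$ and use Eqs. (B.1) and (B.2). Every smooth function is then of the form $w-w\circ T$, modulo a function of $I$ and a term $O(\rho^\ell)$. We apply this for $k=0,\dots,\ell-1$, and at each order absorb the remaining function of $I$ into an operator $d(\hat I;h)$. The result is

$$m=\text{symbol of }d(\hat I;h)+O(|\rho|^\ell+h^\ell).\tag{B.4}$$

### Matrix Elements across the Curve

Let $g_z$ be the normalized coherent state at the phase point $z$. The vector $|n\rangle$ is an integral of coherent states over the circle $I=I_n$, with coefficients $O((1+n)^{1/4})$. Integration by parts in the kernel of a Fourier integral operator gives the usual bound

$$|\langle\mathcal M'g_z,g_{z'}\rangle|\le C_k\big(1+h^{-1/2}|z'-T'z|\big)^{-k}\quad\text{for every }k.\tag{B.5}$$

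The same bound holds for $d(\hat I;h)$, with $T'$ replaced by the identity.

Let $I_n\le I_0<I_{n'}$. Suppose first that one of these actions differs from $I_0$ by more than $h^{1/4}$. Since $T'$ is a diffeomorphism preserving $D_0$, the image of the first circle is at distance at least $ch^{1/4}$ from the second. By Eq. (B.5), the elements $\langle n'|\mathcal M'|n\rangle$ of this kind are negligible, even after summation over $n$ and $n'$.

Suppose next that both actions are within $h^{1/4}$ of $I_0$. We may subtract $d(\hat I;h)$, which is diagonal. Pairs of coherent states with $|z-z'|>h^{1/4}$ are again negligible. For the other pairs, the Gaussians restrict the symbol to the region $\rho=O(h^{1/4})$. There, by Eqs. (B.3) and (B.4), the symbol of $\mathcal M'-d(\hat I;h)$ is $O(h^{\ell/4-1})$. There are $O(1/h)$ indices $n$ and $n'$ of this kind.

The block of $\mathcal M'$ that leads from $I_n\le I_0$ to $I_{n'}>I_0$ thus has norm $O(h^{\ell/4-3})$. The same holds for $\mathcal M$, since $e^{iF(\hat I)/h}$ is diagonal.

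Take $\ell=4N+12$. Let $\mathcal E$ be the span of the $|n\rangle$ with $I_n\le I_0$, carried back by the conjugating operators and cut off to $\Gamma_0$. These operators are elliptic of order zero, so they are bounded above and below on this span. This proves (iii).

Vectors in the span are localized in $I\le I_0$, which proves (i). A function localized in a compact subset of $I<I_0$ has negligible components with $I_n>I_0$, which proves (ii). ∎
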